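# Pooled Interspike-Interval Codes Have a Speed Limit Set by the Itakura–Saito Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spike-based Belief-Propagation processor of Steimer and Douglas, a message is a distribution of interspike intervals (ISIs), and readout is accelerated by letting a population carry each message. We ask how much of this acceleration survives when the spikes of the $n$ neurons are merged before they are read. We consider independent stationary renewal neurons with a common dead time, possibly zero, after which the hazard is bounded and recovers at least polynomially to a positive level. For two such ISI distributions with equal means, we prove that the Kullback–Leibler divergence between the pooled trains in a window of length $T$ is $T\mathcal I+O(1+T/\sqrt n)$, and is at most a constant times $T$ for every $n$. Here $\mathcal I$ is the Itakura–Saito divergence between the power spectra of single trains. For unequal means that can be matched by a suitable exponential tilt, only the firing-rate part of the information per unit time is multiplied by $n$. In long windows, an infinite pool separates gamma intervals of shape two from Poisson firing only 0.74 times as fast as one neuron does. The proof rests on a half-plane property of the posterior over the neurons' ages, which stabilizes the exact nonlinear filter even when it assumes the wrong message.

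## 1 Introduction

A neural code is useful only if it can be read in time. This is a pressing issue for codes based on ISI distributions, because each sample takes one interval to arrive. Steimer and Douglas (2013) represent every message of the Belief-Propagation (BP) algorithm by such a distribution, and they note the resulting conflict between speed and accuracy. Their remedy, which they also use in simulations, is to let many independent neurons fire with the same ISI distribution and to collect the intervals of all of them.

This remedy requires the receiver to know which neuron fired each spike. A dendrite that adds up identical synaptic inputs does not know this. The natural question is therefore how fast an ISI message can be read from the merged spikes of $n$ neurons, by the best possible reader.

Two classical facts point in opposite directions. The intervals of the pooled train become exponential as $n$ grows, so their distribution loses the message (Cox & Smith, 1954). The normalized power spectrum, however, does not change with $n$, so the message remains visible (Lindner, 2006). The central limit theorem shows that a large pool carries at least the information of a Gaussian process with this spectrum. It gives no upper bound. The pool contains $n$ times as many exact spike times as one train, and an optimal reader could conceivably exploit their higher-order structure.

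We show that it cannot, for the class of renewal neurons defined below. For messages of equal firing rate, the information in the pool converges to the Gaussian value, and the error per unit time is bounded uniformly in the window length. Increasing the population therefore cannot make the readout arbitrarily fast.

The difficulty is that the likelihood of a pooled train is a sum over all assignments of spikes to neurons. We control this sum through the zeros of its generating function. Their location implies that an observed spike changes the posterior mean by adding one unit of mass at age zero and removing one *nonnegative* unit elsewhere. This positivity makes the filter stable for every input train.

Section 1.1 fixes the model. Section 2 states the results and applies them to the BP processor. Section 3 discusses their interpretation, their limits and earlier work. The proofs are in Materials and Methods (section 4).

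### 1.1 Basics of Renewal Trains and Their Spectra

An ISI density $m$ has survivor function $\bar F$, hazard $h=m/\bar F$ and rate $r=1/\int_0^\infty\bar F$. Fix $a,b>0$ and $\tau,\rho\ge0$. We call $m$ **regular** if

$$h(x)=0\quad(x\le\tau),\qquad a\min(1,x-\tau)^\rho\le h(x)\le b\quad(x>\tau).\tag{1}$$

Densities that are compared share these parameters. Since $a,b,\rho$ can be relaxed to common values, the real restriction is the common dead time $\tau$. The class contains gamma densities of shape at least one and finite mixtures of exponentials, with or without dead time. It also contains neurons with exponential escape noise whose potential is a bounded function of the time since the last spike.

Let $N_t$ count the spikes in $(0,t]$ of $n$ independent stationary renewal trains with ISI density $m$, and put $Y_t=N_t-nrt$. With the renewal density $u=\sum_{j\ge1}m^{*j}$ and $c(t)=u(|t|)-r$, we have (Cox & Lewis, 1966)

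$$\operatorname{Cov}(dY_t,dY_s)=nr\,[\delta(t-s)+c(t-s)]\,dt\,ds.\tag{2}$$

Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The normalized spectrum is

$$S(\omega)=1+\hat c(\omega)=\frac{1-|\hat m(\omega)|^2}{|1-\hat m(\omega)|^2},\qquad S(0)=\mathrm{CV}^2,\tag{3}$$

where CV is the coefficient of variation of the ISIs. Primes mark the quantities belonging to a second density $m'$. The Itakura–Saito divergence is

$$\mathcal I(m\|m')=\frac1{4\pi}\int_{-\infty}^{\infty}\left(\frac{S}{S'}-1-\log\frac{S}{S'}\right)d\omega.\tag{4}$$

At a given rate, $S$ determines $u$ and hence $m$. So for equal rates $\mathcal I>0$ unless $m=m'$.

## 2 Results

### 2.1 Information in a Pooled ISI Code

Let $\mathcal L_{n,T}$ be the log-likelihood ratio of $m$ against $m'$, given the pooled train on $[0,T]$. Its expectation under $m$ is the Kullback–Leibler (KL) divergence $D_{n,T}(m\|m')$. If the spikes kept their labels, the divergence would be $nD_{1,T}$, which is asymptotic to $nTrD(m\|m')$ in long windows.

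#### 2.1.1 Messages with Equal Firing Rates

Let $\mathcal I_T$ be the KL divergence on $[0,T]$ between the two centred Gaussian processes that have the covariances of $Y/\sqrt n$ under $m$ and $m'$.

**Theorem 2.1.** *Let $m,m'$ be regular and have the same rate. There is a constant $C$, depending only on $a,b,\tau,\rho$, such that for all $n\ge1$ and $T>0$:*

*(a)* $\;|D_{n,T}-\mathcal I_T|\le CT/\sqrt n$;

*(b)* $\;|\mathcal I_T-T\mathcal I|\le C\min(1,T)$ *and* $\mathcal I\le C$;

*(c)* $\;\mathbb E_m|\mathcal L_{n,T}-T\mathcal I|\le C(\sqrt T+T/\sqrt n)$.

*In particular, $D_{n,T}\le CT$ for every population size.*

Part (c) identifies the optimal error exponent. It shows that $\mathcal L_{n,T}/T\to\mathcal I$ in probability as $n,T\to\infty$, at any relative speed. Fix the permitted probability of rejecting $m$ wrongly at a value in $(0,1)$. By the usual proof of Stein's lemma, the smallest achievable probability of the other error is then $\exp[-T(\mathcal I+o(1))]$.

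#### 2.1.2 Messages with Different Firing Rates

A difference in rate does become easier to detect in a large pool. It can be separated from the difference in shape by the tilted densities $m'_\theta(x)=e^{-\theta x}m'(x)/Z_\theta$.

**Theorem 2.2.** *Let $m,m'$ be regular, with rates $r,r'$. Suppose that $m'_\theta$ has rate $r$ for some $\theta>-a$. Such a $\theta$ exists whenever $r\ge r'$. Then, with $C$ depending also on $\theta$,*

$$\Big|D_{n,T}(m\|m')-T\big[\,nrD(m'_\theta\|m')+\mathcal I(m\|m'_\theta)\,\big]\Big|\le C\left(n+\frac T{\sqrt n}\right).\tag{5}$$

The term $Cn$ comes from the ends of the window and disappears from the information per unit time as $T\to\infty$. For labelled spikes that information is

$$nrD(m\|m')=nrD(m'_\theta\|m')+nrD(m\|m'_\theta).$$

Pooling thus preserves the first term, which is due to the rate. It replaces the second term, which is due to the shape, by a quantity that does not grow with $n$.

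### 2.2 Consequences for the Spiking BP Processor

Suppose that one input message of a factor node is either $m$ or $m'$, and that the other inputs are fixed and independent of it. Let $q$ and $q'$ be the corresponding outputs of the Sum-Product Rule.

**Corollary 2.3.** *Let $m,m'$ be regular with equal rates. Split the neurons carrying this message into $M$ groups of arbitrary sizes, and merge the spikes within each group. Any estimate of the output message computed from a window of length $T$ has expected $L^1$ error at least*

$$\tfrac14\,\|q-q'\|_1\,e^{-CMT}$$

*under one of the two inputs.*

*Proof.* The divergence between the two observation laws $\mathbb P,\mathbb P'$ is at most $CMT$, by independence and Theorem 2.1. The two expected errors add up to at least $\|q-q'\|_1\int\min(d\mathbb P,d\mathbb P')$. The integral is at least $\frac12e^{-D(\mathbb P\|\mathbb P')}$ by the Bretagnolle–Huber inequality (Tsybakov, 2009). ∎

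The resource that allows the window to shrink indefinitely is therefore the number of separately read channels.

### 2.3 The Value of a Pool in Single Neurons

Let $m'$ be exponential, and suppose that $c(t)$ is proportional to $e^{-\beta|t|}$. Then (section 4.5)

$$\mathcal I=\frac\beta4(\mathrm{CV}-1)^2.\tag{6}$$

For gamma intervals of shape two this gives $\mathcal I=r(1-1/\sqrt2)^2\approx0.0858\,r$. A single neuron gives $rD(m\|m')\approx0.1159\,r$. In long windows, an infinite pool is thus worth 0.74 neurons.

The limit is also visible on behavioural time scales. At 20 Hz and $T=150$ ms, the limiting divergence is at most 0.26 nats. By Pinsker's inequality, the best classifier of the two equally likely messages then errs with probability at least 0.32 as $n\to\infty$. With labelled spikes its error tends to zero.

Pooling can also help by a large factor. Mix an exponential of mean one, with weight $1-p$, and an exponential of mean $y/p$, with weight $p$. Against Poisson firing at the same rate,

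$$\frac{\mathcal I}{rD(m\|m')}\longrightarrow\frac{y}{2\log(1+y)}\qquad(p\to0).\tag{7}$$

The gain is finite for each pair of messages, but has no universal bound.

## 3 Discussion

### 3.1 Neurobiological Interpretation and Limitations

The population remedy of Steimer and Douglas (2013) works if intervals are measured before the inputs are summed. Short-term synaptic plasticity, one of their candidate mechanisms for ISI decoding, acts at that stage. Within our model, no dendritic or recurrent computation after the summation can replace it. Synapses with distinguishable amplitudes or kinetics count as separate channels in Corollary 2.3.

Our results assume identical, independent neurons satisfying (1). They do not cover log-normal intervals, or the ISI laws of bounded support used in the original simulations. With different dead times the divergence can be infinite. We do not claim that the order $n^{-1/2}$ of the error is optimal.

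### 3.2 Comparison with Earlier Work

Cox and Smith (1954), Lindner (2006), Câteau and Reyes (2006) and Deger, Helias, Boucsein and Rotter (2012) describe the intervals and spectra of pooled trains. Whitt (1985) uses their Gaussian limit. Schwalger, Deger and Gerstner (2017) approximate the pooled intensity by a closure assumption. These works do not bound the information available to an arbitrary reader, and to our knowledge Theorems 2.1 and 2.2 are new. Expression (4) itself is the classical divergence rate of Gaussian processes (Whittle, 1953; Itakura & Saito, 1968).

The closest mathematical results concern sums over permutations. McCullagh (2014) and Harchaoui, Liu and Pal (2024) obtain determinantal or Gaussian limits for them. Han and Niles-Weed (2024) bound the divergences of permutation mixtures independently of the sample size. Our sum runs over matchings of spikes to their predecessors and extends indefinitely in time, so it needs estimates that are uniform in $T$.

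Two of our tools are borrowed. The half-plane property and its link to negative dependence come from Heilmann and Lieb (1972), Choe, Oxley, Sokal and Wagner (2004), and Borcea, Brändén and Liggett (2009). Causal factorization of a covariance is the basis of the innovations method (Hitsuda, 1968; Kailath, 1970). The new step is to use the first to prove stability of the second for an exact, misspecified point-process filter.

## 4 Materials and Methods

Constants $C$ depend only on $a,b,\tau,\rho$ and on the order of the moment considered. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Integrals $\int_0^t$ against $dN$ exclude the endpoint $t$. For point-process likelihoods and martingales we refer to Brémaud (1981).

By (1), the waiting time to the next spike from any age lies stochastically between $\mathrm{Exp}(b)$ and $\tau+1+\mathrm{Exp}(a)$, where the arguments are rates. In particular $1/C\le r\le b$.

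### 4.1 Derivation of Theorem 2.1

We multiply kernels by $(k_1k_2)(t,s)=\int k_1(t,v)k_2(v,s)\,dv$, write $k^\top$ for the transpose, and ignore values on the diagonal. A kernel is *causal* if it vanishes for $s\ge t$.

Let $B,\gamma$ be the constants of Lemma 4.2 below, and put $\alpha=\gamma/2$. A causal kernel $k$ is **stable** if

$$(I+k)^{-1}=I-\kappa\qquad\text{with}\qquad|k(t,s)|,\ |\kappa(t,s)|\le Be^{-\gamma(t-s)}.$$

Its **defect** is the symmetric kernel $e=(I+k)(I+k)^\top-(I+c)$. For $t>s$,

$$e(t,s)=k(t,s)+\int_0^sk(t,v)k(s,v)\,dv-c(t-s).\tag{8}$$

**Proposition 4.1.** *Let $m$ be regular with rate $r$.*

*(i) There are a deterministic stable kernel $k_m$ with zero defect and a stable convolution kernel $k_m^\infty(t-s)$ with $|1+\hat k_m^\infty|^2=S$. They and their inverse kernels satisfy*
$$|k_m-k_m^\infty|+|\kappa_m-\kappa_m^\infty|\le Ce^{-\alpha(t+s)}.$$

*Now let $\lambda_t$ be the conditional intensity that the model $m$ assigns to a pooled train, viewed as a function of the past spikes. Let the train actually be generated by any regular density of rate $r$.*

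*(ii) For all $t$ and all finite $p$,*
$$\|\lambda_t-nr\|_p\le C\sqrt n,\qquad\Big\|\lambda_t-nr-\int_0^t\kappa_m(t,s)\,dY_s\Big\|_2\le C.$$

*(iii) We have $\lambda_t\le nb$. The event $\{\lambda_t=0\}$ does not depend on $m$, and*
$$\|\mathbf 1_{\lambda_t>0}\log(\lambda_t/n)\|_p\le C\log(2n).$$

We first deduce the theorem.

*Proof of Theorem 2.1.* Generate the train from $m$, and let $\lambda,\lambda'$ be the intensities assigned by $m,m'$. Then

$$\mathcal L_{n,T}=\int_0^T\log\frac{\lambda_t}{\lambda'_t}\,(dN_t-\lambda_tdt)+\int_0^T\Delta_t\,dt,\qquad\Delta_t=\lambda_t\log\frac{\lambda_t}{\lambda_t'}-\lambda_t+\lambda_t'.\tag{9}$$

Both integrands are taken to be zero where $\lambda=\lambda'=0$. Put $\eta_t=\int_0^t(\kappa_m-\kappa_{m'})(t,s)\,dY_s$. By (ii), $\|\lambda_t-\lambda'_t-\eta_t\|_2\le C$.

On the event $\min(\lambda_t,\lambda_t')\ge nr/2$, Taylor's formula gives

$$\Big|\Delta_t-\frac{(\lambda_t-\lambda_t')^2}{2nr}\Big|\le\frac C{n^2}\big(|\lambda_t-nr|+|\lambda_t'-nr|\big)^3,\qquad\Big|\log\frac{\lambda_t}{\lambda_t'}\Big|\le\frac Cn|\lambda_t-\lambda'_t|.$$

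The complementary event has probability at most $Cn^{-4}$, by (ii) with $p=8$. By (iii) and Cauchy–Schwarz, it contributes at most $Cn^{-1}\log^2(2n)$ to the expectation of each of $\Delta_t$, $(\lambda_t-\lambda'_t)^2/n$ and $\lambda_t\log^2(\lambda_t/\lambda'_t)$. Hence

$$\mathbb E\Big|\Delta_t-\frac{\eta_t^2}{2nr}\Big|\le\frac C{\sqrt n},\qquad\mathbb E\Big[\lambda_t\log^2\frac{\lambda_t}{\lambda_t'}\Big]\le C.\tag{10}$$

So the first term of (9) is a centred martingale of variance at most $CT$.

*Part (a).* Define

$$V=(\kappa_m-\kappa_{m'})(I+k_m)=(I-\kappa_{m'})(I+k_m)-I.$$

This kernel is causal, and $|V(t,s)|\le Ce^{-\alpha(t-s)}$. Since $k_m$ has zero defect, (2) gives

$$\mathbb E[\eta_t\eta_s]=nr\,(VV^\top)(t,s).\tag{11}$$

By (10), $D_{n,T}$ is therefore within $CT/\sqrt n$ of $\frac12\int_0^T\!\int_0^tV(t,s)^2\,ds\,dt$.

This integral equals $\mathcal I_T$. Indeed, for a Brownian motion $W$, the process

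$$dX_t=\sqrt r\,\Big(dW_t+\int_0^tk_m(t,s)\,dW_s\;dt\Big)$$

has covariance $r(I+c)$ and drift $\int_0^t\kappa_m(t,s)\,dX_s$. The same holds for $m'$. Girsanov's formula expresses $\mathcal I_T$ as $1/(2r)$ times the expected integrated square of the difference of the drifts, which is the integral above.

*Part (b).* Define the convolution kernel $V^\infty$ like $V$, using $k_m^\infty$ and $\kappa_{m'}^\infty$. By (i), $|V-V^\infty|\le Ce^{-\alpha(t+s)}$. Thus

$$\Big|\int_0^tV(t,s)^2ds-\int_0^\infty V^\infty(s)^2ds\Big|\le Ce^{-\alpha t}.$$

It remains to show that $\frac12\int(V^\infty)^2=\mathcal I$.

Let $U$ be one plus the Laplace transform of $V^\infty$. By stability, $U$ and $1/U$ are bounded and analytic in the right half-plane, and $U\to1$ at infinity. On the imaginary axis $|U|^2=S/S'$.

Choose the branch of $\log U$ that vanishes at infinity. The analytic function $U-1-\log U$ is bounded in modulus by $C|U-1|^2$, and $U-1$ lies in the Hardy space $H^2$. So this function lies in $H^1$, and its integral along the imaginary axis is zero. Now integrate the identity

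$$|U|^2-1-\log|U|^2=|U-1|^2+2\operatorname{Re}(U-1-\log U).$$

Parseval's formula gives $\mathcal I=\frac12\int(V^\infty)^2\le C$.

*Part (c).* The process $\eta$ is a sum of $n$ independent centred copies of a single-neuron process $\eta^{(1)}$. Its fourth moments are bounded by Lemma 4.5 with $n=1$. Therefore

$$\operatorname{Cov}(\eta_t^2,\eta_s^2)=n\operatorname{Cov}\big((\eta^{(1)}_t)^2,(\eta^{(1)}_s)^2\big)+2n(n-1)\big(\mathbb E[\eta^{(1)}_t\eta^{(1)}_s]\big)^2.$$

By (11), this is at most $Cn+Cn^2e^{-2\alpha|t-s|}$. So $\int_0^T\eta_t^2\,dt/(2nr)$ has mean $\mathcal I_T$ and variance at most $C(T^2/n+T)$. Combining this with (9), (10) and part (b) proves (c). ∎

### 4.2 The Exact Filter for a Pooled Train

This section shows that the exact intensity is generated by a stable kernel, whatever the input. It also proves Proposition 4.1(iii).

The *age* of a neuron is the time since its last spike. Let $P_t$ be the transition semigroup of the age. Its stationary density is $\nu=r\bar F$, and $\nu(h)=r$.

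We also need a modified age process. It has the same hazard, but after a spike at time $s$ its age is redrawn from a prescribed probability measure $\ell_s$. Let $R_{s,t}$ be its transition operator. The choice $\ell_s=\delta_0$ gives $P_{t-s}$. Write $\operatorname{osc}$ for supremum minus infimum.

**Lemma 4.2.** *There are $B,\gamma>0$, depending only on $a,b,\tau,\rho$, such that $\operatorname{osc}(R_{s,t}h)\le Be^{-\gamma(t-s)}$ for every measurable family $(\ell_s)$.*

*Proof.* Run two copies for a period of length $\tau+2$. With probability at least $e^{-2b(\tau+1)}$, neither fires during the first $\tau+1$ time units. Both hazards are then at least $a$, so the copies can share a clock of rate $a$. With probability at least $(1-e^{-a})e^{-2b}$, this clock rings during the last time unit, before any other spike. The copies then draw the same age and stay together. Repeating over successive periods proves the bound. ∎

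Put $g_v=P_vh-r$. Since $\nu(g_v)=0$,

$$\|g_v\|_\infty\le Be^{-\gamma v},\qquad g_v(0)=c(v).\tag{12}$$

#### 4.2.1 The Posterior over Ages

Call a train $t_1<t_2<\cdots$ *feasible* if $t_{j+n}-t_j>\tau$ for all $j$. Pooled trains are almost surely feasible.

For a bounded measurable complex function $z$ of the age, define

$$(Q_sz)(x)=z(x+s)\,\frac{\bar F(x+s)}{\bar F(x)},\qquad\partial_hG(z)=\frac d{dw}G(z+wh)\Big|_{w=0}.$$

Starting from $G_0(z)=\nu(z)^n$, set

$$\begin{aligned}G_{t+s}(z)&=G_t(Q_sz)&&\text{if there is no spike in }(t,t+s],\\ G_t(z)&=z(0)\,\partial_hG_{t-}(z)&&\text{if there is a spike at }t.\end{aligned}\tag{13}$$

Here $G_{t-}$ is obtained by applying the first rule up to time $t$.

The first rule ages all neurons and weights them by their survival probabilities. The second sums over the neuron that fires and resets its age. Thus $G_t(1)$ is the likelihood of the pooled train, and $G_t(z)/G_t(1)$ is the posterior expectation of the product of $z$ over the $n$ ages. In particular, $G_t$ is homogeneous of degree $n$. Put

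$$\Lambda_t(z)=\frac{\partial_hG_{t-}(z)}{G_{t-}(z)}.$$

The intensity $\lambda_t=\Lambda_t(1)$ is the posterior mean of the summed hazards, so $\lambda_t\le nb$.

*Proof of Proposition 4.1(iii).* Suppose that fewer than $n$ spikes precede $t$. In every assignment of spikes, some neuron has not yet fired. Its conditional mean hazard is $\bar F(t)/\int_t^\infty\bar F\ge1/C$.

Otherwise let $t^*$ be the $n$th most recent spike, and put $y=t-\tau-t^*$. If $y\le0$, the last $n$ spikes belong to distinct neurons, all of which are refractory. Hence $\lambda_t=0$. If $y>0$, the oldest neuron has age at least $\tau+y$, so $\lambda_t\ge a\min(1,y)^\rho$.

By induction over the spikes, every feasible train therefore has positive likelihood, and the zero set of $\lambda$ does not depend on $m$. The event $0<y<\epsilon$ requires a spike in a fixed interval of length $\epsilon$, so its probability is at most $nr\epsilon$. This gives the moment bound. ∎

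Call $z$ *admissible* if it is bounded and $\inf\operatorname{Re}z>0$. Let $\mathrm D$ denote differentiation with respect to $z$.

**Lemma 4.3.** *For every feasible train, $G_t(z)$ and $G_{t-}(z)$ are nonzero for all admissible $z$. If $\lambda_t>0$, then*

$$\ell_t(\phi):=-\mathrm D\Lambda_t(1)[\phi]/\lambda_t$$

*is a probability measure on ages. Moreover, for bounded real $\phi,\psi$,*

$$|\mathrm D^2\Lambda_t(1)[\phi,\psi]|\le8\lambda_t\|\phi\|_\infty\|\psi\|_\infty.\tag{14}$$

*Proof.* The nonvanishing holds for $G_0$. It is preserved between spikes, because $Q_s$ preserves admissibility.

Suppose it holds for $G_{t-}$. The polynomial $w\mapsto G_{t-}(z+wh)$ has no roots with $\operatorname{Re}w\ge0$. Its logarithmic derivative at zero is $\Lambda_t(z)=\sum_j(-1/w_j)$, summed over the roots. Hence $\operatorname{Re}\Lambda_t(z)\ge0$.

If $\lambda_t>0$, apply the minimum principle to $\operatorname{Re}\Lambda_t(1+w(z-1))$ on a complex neighbourhood of $[0,1]$. It gives $\operatorname{Re}\Lambda_t(z)>0$. So the nonvanishing also survives a spike.

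The functional $\ell_t$ is a finite signed measure, being a combination of posterior moments. Since $\Lambda_t$ is homogeneous of degree $-1$, we have $\ell_t(1)=1$.

To prove positivity, take $\phi\ge0$, $\epsilon>0$ and $z=1+i\epsilon\phi$. For $0\le\vartheta<\pi/2$, the function $e^{-i\vartheta}z$ is admissible. By homogeneity, $\operatorname{Re}(e^{i\vartheta}\Lambda_t(z))>0$. Letting $\vartheta\to\pi/2$ gives $\operatorname{Im}\Lambda_t(z)\le0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\ell_t(\phi)\ge0$.

Finally, let $\|\phi\|_\infty\le1$. The function $\Lambda_t(1+w\phi)$ has positive real part in the unit disc. By Carathéodory's inequality, its Taylor coefficients are at most $2\lambda_t$ in modulus. So $|\mathrm D^2\Lambda_t(1)[\phi,\phi]|\le4\lambda_t$, and polarization gives (14). ∎

When $\lambda_t=0$, the function $\Lambda_t$ vanishes identically, and we set $\ell_t=\delta_0$.

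#### 4.2.2 Stability and Defect of the Filter Kernel

Define

$$K_s(\phi)=\phi(0)-\ell_s(\phi),\qquad k(t,s)=K_s(g_{t-s})\quad(t>s),\qquad\xi_t=\lambda_t-nr.$$

The value $k(t,s)$ depends only on the spikes before $s$.

**Lemma 4.4.** *For every feasible train, $k$ is stable and*

$$\xi_t=\int_0^tk(t,s)\,(dY_s-\xi_s\,ds).\tag{15}$$

*For each $t>s$, there is a predictable $H$ with $|H_v|\le Ce^{-\gamma(t-v)}$ such that the defect of $k$ satisfies*

$$nr\,e(t,s)=\xi_s\,[c(t-s)-k(t,s)]-\int_0^sk(t,v)k(s,v)\,dY_v-\int_0^sH_v\,(dY_v-\xi_v\,dv).\tag{16}$$

*Proof. Stability.* By Lemma 4.3, $K_s$ is a difference of two probability measures. Hence $|K_s(\phi)|\le\operatorname{osc}\phi$.

Fix the train, and run the modified age process with the measures $\ell_s$ of Lemma 4.3. Put $\kappa(t,s)=K_s(R_{s,t}h)$. Lemma 4.2 bounds both $k$ and $\kappa$ by $Be^{-\gamma(t-s)}$.

Along the ordinary age process, $P_{t-v}h$ is a martingale in $v$. Along the modified process, a spike at time $v$ lands on a value whose mean is lower by $K_v(P_{t-v}h)=k(t,v)$. Spikes occur at rate $h$, so

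$$R_{s,t}h=P_{t-s}h-\int_s^tk(t,v)\,R_{s,v}h\,dv.$$

Applying $K_s$ gives $\kappa=k-k\kappa$, that is, $(I+k)(I-\kappa)=I$. For a bounded causal kernel, $I+k$ is invertible on every finite interval by its Neumann series. So this inverse is two-sided.

*A product formula.* Fix $t$ and an admissible $z$. Put $z_s=P_{t-s}z$ and $f_s=z_s(0)\Lambda_s(z_s)$. Decomposing at the first spike gives, for $s_0<s$,

$$Q_{s-s_0}z_s=z_{s_0}-\int_{s_0}^sz_v(0)\,Q_{v-s_0}h\,dv.$$

On a stretch without spikes, $G_s(z_s)=G_{s_0}(Q_{s-s_0}z_s)$ is therefore absolutely continuous, with derivative $-f_sG_s(z_s)$. At a spike it is multiplied by $f_s$. For real $z$ near one, we obtain

$$\log G_{t-}(z)=n\log\nu(z)+\int_0^t\log f_s\,dN_s-\int_0^tf_s\,ds.\tag{17}$$

*Its first two derivatives.* Take $z=1+w_1\phi+w_2\psi$ with $\nu(\phi)=\nu(\psi)=0$, and write $\phi_s=P_{t-s}\phi$, $\psi_s=P_{t-s}\psi$. At $w=0$,

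$$f_s=\lambda_s,\qquad\partial_{w_1}f_s=\lambda_sK_s(\phi_s),\qquad\partial_{w_1}\partial_{w_2}f_s=\lambda_sJ_s(\phi_s,\psi_s),$$

where

$$J_s(\phi,\psi)=\mathrm D^2\Lambda_s(1)[\phi,\psi]/\lambda_s-\phi(0)\ell_s(\psi)-\psi(0)\ell_s(\phi).$$

We set $J_s=0$ when $\lambda_s=0$. By Lemma 4.3, $|J_s(\phi,\psi)|\le10\|\phi\|_\infty\|\psi\|_\infty$. Differentiating (17) yields

$$\mathrm D\log G_{t-}(1)[\phi]=\int_0^tK_s(\phi_s)\,(dN_s-\lambda_sds),\tag{18}$$

$$\mathrm D^2\log G_{t-}(1)[\phi,\psi]=\int_0^tJ_s(\phi_s,\psi_s)\,(dN_s-\lambda_sds)-\int_0^tK_s(\phi_s)K_s(\psi_s)\,dN_s.\tag{19}$$

Since $dN-\lambda\,ds=dY-\xi\,ds$, equation (18) with $\phi=g_0=h-r$ is (15).

*The defect.* Homogeneity gives $\mathrm D^2\log G(1)[1,\psi]=-\mathrm D\log G(1)[\psi]$. Since $h=g_0+r$,

$$\lambda_s\ell_s(\psi)=-\mathrm D^2\log G_{s-}(1)[g_0,\psi]+r\,\mathrm D\log G_{s-}(1)[\psi].$$

Take $\psi=g_{t-s}$, for which $\ell_s(\psi)=c(t-s)-k(t,s)$. Equations (18) and (19) at time $s$ give

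$$\lambda_s[c(t-s)-k(t,s)]=\int_0^sk(t,v)k(s,v)\,dN_v+\int_0^sH_v\,(dN_v-\lambda_vdv),$$

with $H_v=rk(t,v)-J_v(g_{s-v},g_{t-v})$. The bound on $H$ follows from (12). Substituting $\lambda=nr+\xi$ and $dN=nr\,dv+dY$ gives (16). ∎

### 4.3 Convergence of the Filter

We now complete Proposition 4.1. The proof uses a moment bound (Lemma 4.5) and a comparison of stable kernels (Lemma 4.6), both established directly afterwards.

*Proof of Proposition 4.1(i) and (ii).* By (15), $\xi$ is obtained by applying $I-\kappa$ to the process $\int_0^tk(t,s)\,dY_s$. Lemma 4.5 bounds the $L^p$ norm of this process by $C\sqrt n$. The bound on $\kappa$ holds for every train, so Minkowski's inequality gives $\|\xi_t\|_p\le C\sqrt n$. Inserting this in (16) and using Lemma 4.5 again, we find

$$\|e(t,s)\|_4\le Cn^{-1/2}e^{-\gamma|t-s|}.\tag{20}$$

*Construction of $k_m$.* For each $n$, let $k^{(n)}$ be the filter kernel of a pool generated from $m$. Take these pools to be independent. By (20) and Lemma 4.6, the sequences $k^{(n)}(t,s)$ and $\kappa^{(n)}(t,s)$ are Cauchy in $L^4$. Their limits are deterministic, by the zero–one law. Call them $k_m$ and $\kappa_m$. Bounded convergence shows that $k_m$ is stable, with inverse kernel $\kappa_m$ and zero defect.

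*Construction of $k_m^\infty$.* The shifted kernel $k_m(t+\sigma,s+\sigma)$ is stable. Its defect is

$$-\int_0^\sigma k_m(t+\sigma,v)\,k_m(s+\sigma,v)\,dv,$$

which is at most $Ce^{-\gamma(t+s)}$ in modulus. Lemma 4.6 gives, uniformly in $\sigma\ge0$,

$$|k_m(t+\sigma,s+\sigma)-k_m(t,s)|\le Ce^{-\alpha(t+s)},$$

and likewise for $\kappa_m$. Hence the shifted kernels converge, as $\sigma\to\infty$, to convolution kernels with the bounds in (i). The zero-defect equation becomes

$$k_m^\infty(t)+\int_0^\infty k_m^\infty(t+v)k_m^\infty(v)\,dv=c(t)\qquad(t>0).$$

Its Fourier transform is $|1+\hat k_m^\infty|^2=S$. This proves (i).

*Linearization.* Return to a train generated by any regular density of rate $r$. By (20) and Lemma 4.6,

$$\|k(t,s)-k_m(t,s)\|_4\le Cn^{-1/2}e^{-\alpha(t-s)}.\tag{21}$$

Put $\xi^0_t=\int_0^t\kappa_m(t,s)\,dY_s$. Since $(I+k_m)\kappa_m=k_m$, equation (15) gives

$$\big[(I+k_m)(\xi-\xi^0)\big]_t=\int_0^t(k-k_m)(t,s)\,(dY_s-\xi_s\,ds).$$

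The right side has $L^2$ norm at most $C$, by (21), Lemma 4.5 and Hölder's inequality. Applying $I-\kappa_m$ proves (ii). ∎

**Lemma 4.5.** *Let the train be generated by a regular density of rate $r$, and let $H$ be bounded and predictable. Then*

$$\Big\|\int_0^tH\,dY\Big\|_p\le C\sqrt n$$

*holds for every finite $p$ if $|H_v|\le e^{-\gamma(t-v)}$. It holds for $p=2$ if $\|H_v\|_4\le e^{-\alpha(t-v)}$.*

*Proof.* Work in the filtration that includes all ages. There $dY=d\tilde N+\Psi_v\,dv$, where $\tilde N$ is a compensated counting process with intensity at most $nb$. The drift $\Psi_v$ is a sum of $n$ independent bounded centred variables, so $\|\Psi_v\|_p\le C\sqrt n$. Minkowski's and Hölder's inequalities handle its contribution in both cases.

In the first case, use the exponential supermartingale and the bound $e^y-1-y\le y^2$ for $|y|\le1$. They give

$$\mathbb E\exp\Big(\pm n^{-1/2}\int_0^tH\,d\tilde N\Big)\le e^{b/(2\gamma)},$$

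which bounds all moments. In the second case, the martingale has variance at most $nb\int_0^t\mathbb EH_v^2\,dv\le Cn$. ∎

**Lemma 4.6.** *Let $k_1,k_2$ be stable kernels, possibly random, with defects $e_1,e_2$. Let $\Omega(t,s)$ be a constant multiple of $e^{-\alpha|t-s|}$ or of $e^{-\alpha(t+s)}$. If $\|(e_1-e_2)(t,s)\|_4\le\Omega(t,s)$ for all $t\ne s$, then*

$$\|(k_1-k_2)(t,s)\|_4+\|(\kappa_1-\kappa_2)(t,s)\|_4\le C\,\Omega(t,s).$$

*Proof.* Put $A_j=I+k_j$ and $E=e_1-e_2=A_1A_1^\top-A_2A_2^\top$. Then

$$(A_2^{-1}A_1-I)-(A_2^\top A_1^{-\top}-I)=A_2^{-1}EA_1^{-\top}.$$

The first bracket is causal, and the second is the transpose of a causal kernel. Writing $[\cdot]_+$ for restriction to $t>s$, we obtain

$$k_1-k_2=A_2\,\big[A_2^{-1}EA_1^{-\top}\big]_+,\qquad\kappa_1-\kappa_2=A_2^{-1}(k_1-k_2)A_1^{-1}.$$

Shifting either argument of $\Omega$ by $v$ changes it by a factor of at most $e^{\alpha|v|}$. Each outer factor above is the identity plus a kernel bounded surely by $Be^{-\gamma|t-s|}$, and $\gamma>\alpha$. By Minkowski's inequality, each multiplication preserves the bound $\Omega$ up to a constant. ∎

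### 4.4 Derivation of Theorem 2.2

Let $X_x$ be the waiting time to the next spike from age $x$ under $m'$. For $\theta>-a$, the stochastic bounds at the start of section 4 show that $\varphi(x)=\mathbb Ee^{-\theta X_x}$ lies between two positive constants. The tilted law has hazard $h'/\varphi$ and survivor function

$$\bar F'_\theta(x)=Z_\theta^{-1}e^{-\theta x}\bar F'(x)\varphi(x).$$

So it is regular, with the same $\tau,\rho$ and adjusted $a,b$. As $\theta$ increases from $0$ to $\infty$, its mean decreases continuously from $1/r'$ to $\tau$. Since $1/r>\tau$, a suitable $\theta$ exists when $r\ge r'$.

Under $m'$, a single stationary train with spikes $t_1<\dots<t_j$ in $[0,T]$ has likelihood

$$r'\bar F'(t_1)\prod_{i<j}m'(t_{i+1}-t_i)\;\bar F'(T-t_j).$$

If there are no spikes, the likelihood is $r'\int_T^\infty\bar F'$, which is within constant factors of $\bar F'(T)$. In either case, tilting multiplies the likelihood by $e^{-\theta T}Z_\theta^{-j}e^{O(1)}$.

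The pooled likelihood is a sum, over assignments, of products of $n$ such terms. Tilting therefore multiplies it by $e^{-n\theta T}Z_\theta^{-N_T}e^{O(n)}$. Taking expectations of logarithms under $m$ gives

$$D_{n,T}(m\|m')=D_{n,T}(m\|m'_\theta)+nT(-\theta-r\log Z_\theta)+O(n).$$

The bracket equals $rD(m'_\theta\|m')$. Theorem 2.1, applied to $m$ and $m'_\theta$, completes the proof. ∎

### 4.5 Calculation of the Examples

If $c$ is proportional to $e^{-\beta|t|}$, then $S=(\omega^2+\beta^2\mathrm{CV}^2)/(\omega^2+\beta^2)$. Consequently

$$\int(S-1)\,d\omega=\pi\beta(\mathrm{CV}^2-1),\qquad\int\log S\,d\omega=2\pi\beta(\mathrm{CV}-1).$$

With $S'=1$, this gives (6).

For the gamma density of shape two, $c(t)=-re^{-4r|t|}$ and $\mathrm{CV}^2=1/2$. Its divergence from the exponential of the same mean is $\log2-\gamma_E$, where $\gamma_E$ is Euler's constant.

The finite-window figure uses $\mathcal I_T\le T\mathcal I$, which holds whenever $m'$ is exponential. In that case $V=k_m$, and the zero-defect equation gives

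$$\int_0^tk_m(t,s)^2ds=\sup_{f\in L^2[0,t]}\Big\{2\int_0^tf(s)c(s)\,ds-\langle f,(I+c)f\rangle\Big\},$$

after reversing time in $[0,t]$. The right side increases with $t$, and its limit is $2\mathcal I$.

For the mixture in (7), the Laplace transform of $u$ has poles at $0$ and $-\beta$, where $\beta=p+(1-p)p/y$. As $p\to0$,

$$r\to\frac1{1+y},\qquad p\,\mathrm{CV}^2\to\frac{2y^2}{(1+y)^2}.$$

Hence (6) gives $\mathcal I\to y/(2(1+y))$. The differential entropy of the mixture tends to one, so $D(m\|m')\to\log(1+y)$. This proves (7).
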